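# The Limits of Static Mutation in Perturbative Algorithm Configurators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Oliveto and Sudholt showed that ParamRLS with a harmonic mutation operator tunes a parameter with $\phi$ values in $O(\alpha\log^2\phi+\alpha\beta\log\phi)$ expected comparisons on $(\alpha,\beta)$-approximately unimodal landscapes. We ask how much can be gained with an arbitrary *static* operator, whose offspring distribution may depend in any way on the current value but not on the past. We consider one parameter, one offspring per iteration, exact comparisons and acceptance of strict improvements.

For all constants $\alpha\ge12$ and $\beta\ge1$, we prove that the best possible worst-case expected time is $\Theta(\log\phi\log\log\phi)$. It is attained by an operator, depending on $\alpha$ and $\beta$, that stores a step size in the digits of the parameter value. On unimodal landscapes the best possible time is $\Theta(\log\phi)$. For $\log^3\phi\le\alpha\le\sqrt\phi$, every static operator needs time $\Omega(\alpha\log^2\phi/\log\alpha)$. In this range, for $\beta=1$, the harmonic operator is optimal up to a factor $O(\log\alpha)$.

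## 1 Introduction

Perturbative algorithm configurators such as ParamILS [10] and ParamRLS [8] search for good parameter values by mutating a configuration that has performed well. Experiments suggest that the landscapes they face often have a simple global shape [11]. It is therefore natural to ask which mutation operator exploits such a shape best.

Hall, Oliveto and Sudholt [9] proved that the default operators of both configurators need time linear in the number $\phi$ of parameter values. They proposed harmonic step sizes instead, and introduced $(\alpha,\beta)$-approximately unimodal landscapes, in which comparisons may misjudge distances to the optimum by a factor of $\alpha$. On these landscapes they proved the bound $O(\alpha\log^2\phi+\alpha\beta\log\phi)$, and on arbitrary landscapes the bound $O(\phi\log\phi)$.

Earlier work suggests that the square of the logarithm is necessary. Dietzfelbinger, Rowe, Wegener and Woelfel [3] proved that every fixed step-size distribution needs time $\Omega(\log^2\phi)$ even on a monotone landscape. Single-bit mutation of a reflected Gray code takes time $\Theta(\log^2\phi)$ on unimodal landscapes, whereas an adaptive step size, kept in additional memory, achieves $O(\log\phi)$ [4]. The lower bound of [3], however, assumes that the step-size distribution is the same at every point. A related lower bound for sorting [2] makes a similar assumption and leaves location-dependent rules open.

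In this paper we allow a separate offspring distribution at every parameter value. For a single parameter and exact comparisons, we obtain the following worst-case expected times.

| Landscapes | Harmonic operator [4, 9] | Best static operator |
|---|---|---|
| unimodal | $O(\log^2\phi)$ | $\Theta(\log\phi)$ |
| constants $\alpha\ge12$, $\beta\ge1$ | $O(\log^2\phi)$ | $\Theta(\log\phi\log\log\phi)$ |
| $\log^3\phi\le\alpha\le\sqrt\phi$, $\beta=1$ | $O(\alpha\log^2\phi)$ | $\Omega(\alpha\log^2\phi/\log\alpha)$ |

By [3], the harmonic bounds in the first two rows are tight.

We first prove the lower bounds. They rest on decoy basins that the configurator cannot tell from the basin of the optimum until it has descended to their bottom. We then give operators that match the first two rows. The operator for the second row also needs only $O(\phi)$ expected time on arbitrary landscapes, so for constant $\alpha$ and $\beta$ it improves both guarantees of [9].

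Several ideas come from earlier work. Our model is the $(1+1)$ elitist black-box model of Doerr and Lengler [6], on an integer domain. Their twin-peaks argument exchanges the two best search points, and Theorem 1 exchanges whole basins at every scale. Storing information in a search point is a known technique in black-box complexity [5], and inheriting successful step sizes is the principle of self-adaptation [12].

The closest construction to ours is the Papillon network of Abraham, Malkhi and Manku [1]. There the residue of a node determines the length of its links, which gives greedy routes of logarithmic length on a ring when distances are known exactly. The difficulty in our setting is that a rugged landscape can corrupt the stored step size by rewarding the wrong mutations.

## 2 Preliminaries

Logarithms are binary, and $L=\lceil\log\phi\rceil$. A landscape is a function $f$ on $[\phi]=\{1,\dots,\phi\}$ with a unique minimiser $z$. We write $d(x)=|x-z|$. A landscape is *unimodal* if it strictly decreases up to $z$ and strictly increases afterwards.

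**Definition 1 ([9]).** For $\alpha,\beta\ge1$, a landscape is *$(\alpha,\beta)$-approximately unimodal* if $f(x)<f(y)$ whenever $d(x)\ge\beta$ and $d(y)>\alpha d(x)$.

These classes grow with $\alpha$ and $\beta$.

*The ParamRLS Configurator.* A *static operator* assigns a probability distribution $P(x,\cdot)$ on the integers to each $x\in[\phi]$. ParamRLS chooses its first incumbent $x_0$ uniformly at random (u.a.r.) from $[\phi]$. In iteration $t$ it draws an offspring $y$ from $P(x_t,\cdot)$. It *accepts* $y$, setting $x_{t+1}=y$, if $y\in[\phi]$ and $f(y)<f(x_t)$. Otherwise $x_{t+1}=x_t$. The optimisation time is $T=\min\{t:x_t=z\}$.

*The Harmonic-step Operator.* This operator proposes each value at distance $k\in[\phi-1]$ with probability $1/(2kH_{\phi-1})$, where $H_n$ is the $n$-th harmonic number. The operator in [9] evaluates both directions, but the proof of its bound uses only these probabilities. The bound therefore applies to this static version.

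## 3 General Lower Bounds for Static Mutation Operators

The landscapes in this section are injective, so the treatment of ties does not matter.

A configurator that enters a basin does not know whether a better one lies nearby. If it descends quickly, it may reach the bottom without having looked. It then pays heavily, because a single point cannot propose steps of all scales with high probability. The first theorem quantifies this trade-off.

**Theorem 1.** *Let $12\le\alpha\le\phi$ and $m=\lfloor\log\phi/\log\alpha\rfloor$. For every static operator there is an $(\alpha,1)$-approximately unimodal landscape on which*
$$\mathrm E[T]\ge\frac{\alpha m}{144}\ln\Big(1+\frac m4\Big).$$
*For constant $\alpha$ this is $\Omega(\log\phi\log\log\phi)$.*

*Proof.* We construct a random landscape and average over it. Let $b=\lfloor\alpha/6\rfloor\ge2$. Form a tree by splitting $I_0=\{1,\dots,(3b)^m\}$ recursively into $3b$ equal intervals. Call the middle $b$ children of a node *eligible*.

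Independently, each internal node chooses a *best* child u.a.r. among its eligible children. With probability $1/2$ it also chooses a *decoy* u.a.r. among the other $b-1$ eligible children. Within a node we rank first the points of the best child, then those of the decoy, and then the remaining points in increasing order. The best child and the decoy are ranked recursively. Points outside $I_0$ come last, in increasing order. Let $f$ be the rank, and let $I_0\supset I_1\supset\dots\supset I_m=\{z\}$ be the path of best children.

A point $x\in I_i\setminus I_{i+1}$ has $d(x)\ge|I_{i+1}|/3$. All better points lie in $I_i$, at distance at most $2|I_i|/3=2b|I_{i+1}|\le\alpha d(x)$ from $z$. If $x\notin I_0$, all better points have distance at most $3d(x)$. Hence $f$ is $(\alpha,1)$-approximately unimodal.

Assume that $\mathrm E[T]<\infty$. We let iterations take place at the times of a Poisson process of rate 1, which does not change $\mathrm E[T]$. Let $X_t$ be the incumbent at time $t$, and let $T_i$ be the time spent in $I_i\setminus I_{i+1}$. For $0\le i<m$ and a set $S$, define
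$$\Lambda_i(S)=\int_0^T\mathbf 1\{X_t\in I_{i+1}\}\,P(X_t,S)\,dt .$$
Put $\Lambda_i=\Lambda_i(I_i\setminus I_{i+1})$ and $q_i=P(z,I_i\setminus I_{i+1})$. The sets $I_i\setminus I_{i+1}$ are disjoint, so
$$\sum_i\Lambda_i\le T,\qquad \sum_i q_i\le1. \tag{1}$$
Let $A_i$ be the event that $I_i$ has a decoy $D_i$ and the incumbent never lies in $D_i$. On $A_i$, put $\Lambda_i'=\Lambda_i(D_i)$ and $q_i'=P(z,D_i)$.

*Exchanging the decoy and the best child.* Condition on $I_i$ having a decoy, on the unordered pair $\{I_{i+1},D_i\}$, and on the choices of all other nodes. Until the run enters one of these two children, it does not depend on which of them is best. Let $C$ be the child it enters and $C'$ the other one. Then $C$ is best with probability $1/2$, and this is exactly the event $A_i$. Thus $\Pr(A_i)=1/4$.

Let $\xi$ be the process that starts at the entry point and accepts only improvements within $C$, until it reaches the best point $z_C$ of $C$. If $C$ is best, the run follows $\xi$, so $\Lambda_i'=\int P(\xi_t,C')\,dt$ and $q_i'=P(z_C,C')$.

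If $C'$ is best, the run follows $\xi$ until a point of $C'$ is proposed, which happens at rate $P(\xi_t,C')$. Given $\xi$, the run reaches $z_C$ with probability $\exp(-\int P(\xi_t,C')\,dt)$. It then stays there for expected time $1/P(z_C,C')$, and this time counts towards $T_i$. The two cases are equally likely, so
$$\mathrm E[T_i]\ge\mathrm E\big[\mathbf 1_{A_i}\,e^{-\Lambda_i'}/q_i'\big]. \tag{2}$$

*Removing the decoy.* Now fix all choices except those concerning the decoy of $I_i$. Compare the landscape with decoy $D$ to the one with no decoy, using the same randomness for both runs. The rankings differ only in comparisons between a point of $D$ and another point of $I_i\setminus I_{i+1}$. The first such comparison causes $A_i$ to fail, so on $A_i$ the two runs coincide.

The $b-1$ possible decoys are disjoint, and having a decoy is as likely as having none. Averaging over $D$ gives
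$$\mathrm E[\mathbf 1_{A_i}\Lambda_i']\le\frac{\mathrm E[\Lambda_i]}{b-1},\qquad \mathrm E[\mathbf 1_{A_i}q_i']\le\frac{\mathrm E[q_i]}{b-1}. \tag{3}$$

*Combining the scales.* Let $u=4\mathrm E[T]/(m(b-1))$. Choose $i$ u.a.r. and condition on $A_i$. By (1) and (3), the mean of $\Lambda_i'$ is then at most $u$, and the mean of $q_i'$ is at most $4/(m(b-1))$. The function $e^{-\lambda-\ln q}$ is convex in $(\lambda,q)$ and decreasing in both variables. Summing (2) over $i$ and applying Jensen's inequality yields
$$\mathrm E[T]\ge\frac m4\cdot e^{-u}\cdot\frac{m(b-1)}4 ,$$
that is, $ue^u\ge m/4$. Since $e^{2u}\ge1+ue^u$, we obtain $u\ge\frac12\ln(1+m/4)$. The claim follows from $b-1\ge\alpha/18$. ∎

On very rugged landscapes a stronger bound holds. Real progress may require hitting one particular interval out of $\Theta(\alpha)$, while a decoy can accept almost any of them. A decoy can therefore imitate the whole remaining search before the configurator completes one real step.

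**Theorem 2.** *Let $\log^3\phi\le\alpha\le\sqrt\phi$. For every static operator there is an $(\alpha,1)$-approximately unimodal landscape on which $\mathrm E[T]=\Omega(\alpha\log^2\phi/\log\alpha)$. The implied constant is absolute.*

In particular, for no $\varepsilon>0$ can the bound $O(\alpha\log^2\phi)$ of [9] be improved to $O(\alpha\log^{2-\varepsilon}\phi)$ for all $\alpha$. This holds even for static operators that depend on $\alpha$.

*Proof.* Let $\phi$ be large, $r=\lfloor\log(\alpha/8)\rfloor$ and $B=2^r$.

*Choosing the scales.* Define
$$\mathrm{Ann}(x,\ell)=\{y:\ell/16<|y-x|\le\ell\},\qquad \bar q(\ell)=\frac1\phi\sum_{x\in[\phi]}P(x,\mathrm{Ann}(x,\ell)).$$
The sum of $\bar q(\ell)$ over all powers of two is at most 4. Hence some integer $a\in[2r/3,r]$ satisfies
$$\sum_{k\ge0}\bar q(2^aB^k)\le12/r. \tag{4}$$
Let $m$ be maximal with $2^aB^{m-1}\le\phi/2$. Then $2\le m\le2L/r$ and $m=\Omega(L/r)$. Put $\ell_i=2^aB^{m-1-i}$ for $0\le i<m$, and $\ell_m=1$.

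Let $I_0$ be an interval of length $\ell_0$ whose left end is uniform in $\{1,\dots,\lceil\phi/2\rceil\}$. Form a tree below it in which nodes of depth $i$ have length $\ell_i$. The middle half of the children of a node are eligible. Their number at depth $i$ is $b_i=B/2$ for $i<m-1$, and $b_{m-1}=2^{a-1}$.

Choose $I_{i+1}$ u.a.r. among the eligible children of $I_i$. This gives a chain ending in $I_m=\{z\}$, and $\Pr(z=x)\le2/\phi$ for every $x$. Put $I_{-1}=[\phi]$ and call the sets $I_i\setminus I_{i+1}$ *shells*.

For $x\in I_i\setminus I_{i+1}$ we have $d(x)\ge\ell_{i+1}/4$ and $|I_i|\le2B\ell_{i+1}$. As $8B\le\alpha$, every landscape that ranks inner shells above outer ones is $(\alpha,1)$-approximately unimodal. We may assume that always $P(x,I_{i+1})>0$ for such $x$. Otherwise, ranking $x$ first in its shell makes $\mathrm E[T]$ infinite.

*Replacing the landscape by a referee.* Fix the chain. Suppose that offspring further inside are accepted and offspring further outside are rejected, while a *referee* decides about offspring in the current shell. The referee may use the history and random bits. Let $V(x)$ be the supremum, over all referees, of the expected time from $x$.

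The function $V$ is finite. For $x\ne z$ it satisfies $V(x)=1+\sum_yP(x,y)V(x,y)$, where $V(x,y)$ equals $V(y)$ if $y$ lies further inside, $\max\{V(x),V(y)\}$ if $y$ lies in the same shell, and $V(x)$ otherwise.

Rank each shell so that points with larger $V$ are better. ParamRLS on this landscape attains every one of these maxima. Its expected times solve the same linear system, whose solution is unique, so they equal $V$. It therefore suffices to bound the average of $V$ from below.

*The inductive claim.* Fix $I_0$. For a node $v$ of depth $i\le m-2$ that can occur as $I_i$, let
$$q(v)=\mathrm E[P(z,\mathrm{Ann}(z,\ell_i))\mid I_i=v],\qquad w(v)=\frac{B}{320\,(q(v)+1/L)} .$$
We show by downward induction on $i$ that, for all $x\in v$,
$$\mathrm E[V(x)\mid I_i=v]\ge\mathrm E\Big[\sum_{j=i}^{m-2}w(I_j)\;\Big|\;I_i=v\Big]. \tag{5}$$
For $i=m-1$ the sum is empty. In general it is at most $M=BLm$.

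Consider the *lazy* referee, who rejects whenever it has a choice. If it causes expected time at least $M$ from $x$, given $I_i=v$, then (5) holds. So assume that it causes less.

Under the lazy referee, let $y_j$ be the first incumbent in $I_j$, with $y_i=x$. If $y_j\in I_{j+1}$, then $y_{j+1}=y_j$ and we put $t_j=0$. Otherwise the mean waiting time is $t_j=1/P(y_j,I_{j+1})$, and $y_{j+1}$ has law $P(y_j,\cdot)$ conditioned on $I_{j+1}$. By assumption $\mathrm E[\sum_jt_j]<M$, so the probability that some $t_j$ exceeds $4M$ is at most $1/4$.

*A fast imitation.* We define a process that depends on $v$ and $x$, but not on the chain below $v$. Its state is a node $u$ and a point $y\in u$, initially $(v,x)$. Call an eligible child $c$ of $u$ *normal* if $y\notin c$ and $P(y,c)\ge1/(4M)$. A stage begins by drawing an eligible child of $u$ u.a.r.

- If the child contains $y$, it becomes the new $u$.
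- If it does not contain $y$ and is not normal, the process gives up.
- If it is normal, the draw is discarded and offspring are sampled from $P(y,\cdot)$. An offspring in a normal child $c$ is accepted with probability $1/(4MP(y,c))$, and all others are rejected. The first accepted offspring and its child form the new state.

In the third case all normal children are equally likely to be entered. Until the process gives up, its states therefore have the law of the pairs $(I_j,y_j)$ above. It gives up with probability at most $1/4$, and otherwise ends at a leaf $z'$.

If there are $n\ge1$ normal children at depth $j$, the third case has probability $n/b_j$ and mean duration $4M/n$. The expected number of offspring sampled in total is thus at most
$$\sum_j4M/b_j\le8M(m/B+2^{-a}).$$

Our referee carries out this process and is lazy afterwards, until $I_{i+1}$ is entered. The process can be disturbed only if $x$ or one of its offspring lies in $I_{i+1}$. Since $I_{i+1}$ is independent of the process, this has probability at most
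$$\frac2B\big(1+8M(m/B+2^{-a})\big)=O\Big(\frac1B+\frac{Lm^2}{B}+\frac{Lm}{2^a}\Big)=o(1).$$
Here we used $B=\Omega(L^3)$, $2^a=\Omega(L^2)$ and $m\le2L/r=o(L)$.

By Markov's inequality, with probability at least $1/2$ the undisturbed process ends at a leaf $z'$ with $P(z',\mathrm{Ann}(z',\ell_i))\le4q(v)$. All but at most $B/8+2$ children of $v$ lie inside this annulus. At most $B/16$ of the children inside it have $P(z',c)>64q(v)/B$. So at least $B/4$ of the $B/2$ eligible children have $P(z',c)\le64q(v)/B$.

With probability at least $1/4-o(1)\ge1/5$, the run therefore reaches a point from which it waits at least $B/(64q(v))$ iterations in expectation. Hence the expected time to enter $I_{i+1}$ is at least $w(v)$. The entry point depends on the chain only through $I_{i+1}$. Letting the referee play optimally from there and applying the induction hypothesis proves (5).

*Conclusion.* Let the referee be lazy until $I_0$ is entered. We have $\mathrm E[q(I_i)]\le2\bar q(\ell_i)$. By (4), (5) and Jensen's inequality,
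$$\mathrm E[V(x_0)]\ge\frac{B(m-1)^2}{320\,(24/r+m/L)}=\Omega(Bm^2r)=\Omega\Big(\frac{\alpha\log^2\phi}{\log\alpha}\Big).\qquad∎$$

Both theorems extend, with the supremum over landscapes, to operators $P(x,v,\cdot)$ that also see the value $v=f(x)$. By compactness, there are integers $v_1<v_2<\cdots$ along which the operator, restricted to $[\phi]$, converges to a static operator. Take a hard ranking for the limit and give its points the values $v_{n+1},\dots,v_{n+\phi}$. By Fatou's lemma, the lower bound persists as $n\to\infty$.

## 4 Performance of Tagged Search Operators

A static operator cannot remember a step size. It can, however, read one from the residue of the incumbent, and choose offspring whose residues record a new one. We call this information a *tag*. We begin with unimodal landscapes, where short steps towards the optimum are always accepted and the tag is easy to control.

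### 4.1 Unimodal Landscapes

Let the tag $h(x)\in\{0,\dots,L\}$ be the distance from $x$ to the nearest multiple of $2L$. At a point with tag $h$, the operator chooses a direction u.a.r. and makes one of three steps in that direction.

- *Up* (probability $8/11$): go to the next point with tag $\min\{h+1,L\}$, and then a further $2Li$, where $i$ is uniform in $\{0,\dots,2^h-1\}$.
- *Down* (probability $2/11$): go to the next point with tag $\max\{h-1,0\}$.
- *Unit* (probability $1/11$): go to the adjacent point.

**Theorem 3.** *With this operator, $\mathrm E[T]\le308\lceil\log\phi\rceil$ on every unimodal landscape. Every operator needs expected time $\Omega(\log\phi)$ on some unimodal landscape.*

*Proof.* The points better than $x$ form an interval adjacent to $x$. Let $N=N(x)$ be its size, and let $s\ge0$ be the least integer with $N\le2L\cdot2^s$. Use the potential $\Phi=9s+|h-s|\le10L$. Every step changes $h$ by at most 1. The value $s$ never increases, and lowering it lowers $\Phi$ by at least 8.

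Suppose that $N\ge4L$ and that the direction is correct. Down and unit steps have length at most $2L$ and are accepted. If $h<s$, an up step is accepted and lowers $\Phi$ by at least 1.

If $h\ge s$, an accepted up step is uniform on the better points in one residue class modulo $2L$. The points $y$ with $N(y)<N/2$ form an interval of size at least $N/2$. So the step lowers $s$ with probability at least $\lfloor N/4L\rfloor/\lceil N/2L\rceil\ge1/4$. Given acceptance, the expected change of $\Phi$ is at most $1-8/4=-1$. If $h=s$, the step is accepted with probability at least $1/2$.

The expected change of $\Phi$ is therefore at most $-4/11+3/11$ if $h\le s$. If $h>s$, down steps lower $\Phi$, and the expected change is at most $-2/11+1/11$. Steps in the wrong direction are rejected. By additive drift, $N<4L$ holds after at most $220L$ expected iterations. Unit steps then finish within $22\cdot4L$ expected iterations.

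For the lower bound, take $f(x)=|x-z|$ with $z$ uniform, and fix the random bits. Each comparison has two outcomes, so at most $2^{t+1}$ different points can be sampled by time $t$. Hence $\Pr(T\le t)\le2^{t+1}/\phi$. ∎

### 4.2 Approximately Unimodal Landscapes

On a rugged landscape, the accepted steps may be exactly those that lower the tag. We therefore make such steps rare, and spread the search over about $\log L$ scales above the tag. A second danger is that a short step lands on a point whose tag is far too large. We prevent this by making tagged points sparse.

Fix constants $\alpha,\beta\ge1$. In this subsection implied constants depend only on $\alpha$ and $\beta$, and $\phi$ is sufficiently large. Let
$$\eta=\frac1{256\alpha\beta},\qquad\gamma=\frac{\eta}{10^4},\qquad\theta=\frac\eta{16},$$
$$W=\lceil\log L\rceil,\qquad Q=2^{\lceil3/\theta\rceil W},\qquad G=2^{W+1}Q,\qquad J=2\log G .$$
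Then $Q^\theta\ge L^3$ and $J=O(W)$. An integer has *tag* $h\in\{J,\dots,L\}$ if it is congruent to $hQ$ modulo $G$. All other integers are *untagged*.

For $0\le j\le L$, a *$j$-step* from $x$ chooses an offspring in the window $\{x-2^{j+1},\dots,x+2^{j+1}-1\}$.

- If $j<J$, the step is *short*, and the offspring is uniform in the window.
- If $j\ge J$, the step is *long*, and the offspring is uniform among the $2^{j+2}/G$ integers with tag $j$ in the window.

With probability $1/4$, the *tagged operator* makes a *uniform step*, which samples from $[\phi]$ u.a.r. It makes a $j$-step with probability $p(x,j)$. If $x$ is untagged, then $p(x,j)=1/(4L)$. If $x$ has tag $h$, then
$$p(x,j)=\begin{cases}\gamma/(LJ)&\text{if }j<J,\\[2pt] \gamma\,2^{-(h-j)/3}/W+\gamma/L^2&\text{if }J\le j<h,\\[2pt] 2^{-(j-h)/W}/(8W)+1/(4L)&\text{if }j\ge h.\end{cases}$$
These probabilities sum to at most $3/4$, since $\sum_{k\ge0}2^{-k/W}\le2W$. With the remaining probability the operator proposes $x$ itself. Checking the four positions of $i$ and $j$ relative to $h$ shows that
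$$p(x,j)\le\gamma^{-1}2^{|i-j|/3}\,p(x,i)\qquad\text{for }J\le i,j\le L. \tag{6}$$

**Theorem 4.** *For constants $\alpha,\beta\ge1$, ParamRLS with the tagged operator has $\mathrm E[T]=O(\log\phi\log\log\phi)$ on every $(\alpha,\beta)$-approximately unimodal landscape. On every landscape, $\mathrm E[T]\le4\phi$.*

**Corollary 1.** *For all constants $\alpha\ge12$ and $\beta\ge1$, the best worst-case expected time of a static operator on $(\alpha,\beta)$-approximately unimodal landscapes is $\Theta(\log\phi\log\log\phi)$.*

The corollary follows from Theorems 1 and 4. The bound $4\phi$ follows from the uniform steps. It also shows that $\mathrm E[T]$ is finite, which justifies summing expected one-step changes up to the stopping times below.

Fix an $(\alpha,\beta)$-approximately unimodal $f$. For $x\ne z$, define
$$R(x)=\max\{d(y):f(y)\le f(x)\},\qquad s(x)=\lceil\log R(x)\rceil,$$
and put $s(z)=-1$. We call $s(x)$ the *level* of $x$. The level of the incumbent never increases, and $d(x)\le2^{s(x)}$. Definition 1 gives $R(y)\le\alpha d(y)$ whenever $d(y)\ge\beta$.

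**Lemma 1.** *Let $x\ne z$ and $d(x)\le2^j\le2^{s(x)}$. With probability at least $\eta$, a $j$-step from $x$ is accepted, lowers the level, and has the following properties.*

1. *If $j<J$, the offspring is untagged or equals $z$.*
2. *If $j<J$ and $2^j\ge16\alpha Q$, the offspring has distance at least $Q/4$ from all multiples of $Q$.*

*Moreover, if $s(x)\ge J$, a uniform step lowers the level with probability at least $2^{s(x)}/(16\alpha\phi)$.*

*Proof.* If $2^j<32\alpha\beta$, the step samples $z$ with probability $2^{-j-2}\ge\eta$.

Otherwise, choose a side of $z$ on which $[\phi]$ extends to distance $R(x)$. Let $Z$ consist of the points $y$ on this side with $2^j/(8\alpha)\le d(y)\le2^j/(4\alpha)$. This interval lies in $[\phi]$ and in the window, and $|Z|\ge2^j/(16\alpha)$. Its points satisfy $d(y)\ge\beta$, so $R(y)\le2^{j-2}<R(x)$. They are therefore better than $x$ and have a lower level.

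At least half of $Z$ is untagged. If $2^j\ge16\alpha Q$, then $|Z|\ge Q$, and at least a quarter of $Z$ has the distance property. If $j\ge J$, then $Z$ contains at least $|Z|/(2G)$ points with tag $j$. In each case the probability is at least $1/(256\alpha)$. For the last claim take $j=s(x)$. ∎

The level drops at most $L+1$ times, so Lemma 1 implies
$$\mathrm E\Big[\sum_{t<T}\ \sum_{j:\;d(x_t)\le2^j\le2^{s(x_t)}}p(x_t,j)\Big]\le\frac{L+1}\eta. \tag{7}$$

Let $\tau$ be the first time at which $s(x_t)<J$. Let $\sigma\ge\tau$ be the first time at which $2^{s(x_t)}<16\alpha Q$. An *accident* is an accepted short or uniform step that ends at a tagged point. A tagged initial point also counts as an accident.

**Lemma 2.** *The expected number of accidents up to time $\sigma$ is $O((1+\mathrm E[T])/L^3)$.*

*Proof.* Let $S(x)$ be the set of tagged points that are strictly better than $x$. Define
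$$\rho(x)=\min\{Q,\operatorname{dist}(x,S(x))\}\ge1,\qquad\chi(x)=\rho(x)^{-\theta}.$$
At tagged points $\chi$ takes its minimum value $Q^{-\theta}$.

Consider an iteration from $x$ before time $\sigma$, and write $\rho=\rho(x)$ and $\chi=\chi(x)$. Let $\chi'=1$ if the iteration is an accident. Otherwise let $\chi'$ be the value of $\chi$ at the next incumbent. We show that $\mathrm E[\chi'-\chi]\le O(Q^{-\theta})$.

Long steps cause no increase. For the offspring $y$ of a short or uniform step, let $D=\max\{1,\min\{Q,\operatorname{dist}(y,S(x))\}\}$. If $y$ is accepted, then $S(y)\subseteq S(x)$. Hence the increase is at most $(D^{-\theta}-\chi)^+$.

If $2^{j+2}\le\rho$, a short $j$-step gives $D\ge\rho-2^{j+1}\ge\rho/2$. The increase is then at most $8\theta\chi2^j/\rho$. These terms sum to at most $4\theta\chi$.

If $y$ is uniform on an interval of $n$ integers, then $\Pr(D<u)\le3u(1/n+1/Q)$ for $1\le u\le Q$, because all tagged points are multiples of $Q$. Therefore
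$$\mathrm E[(D^{-\theta}-\chi)^+]=\int_1^\rho\theta u^{-\theta-1}\Pr(D<u)\,du\le6\theta\Big(\frac{\chi\rho}n+Q^{-\theta}\Big). \tag{8}$$
For the remaining short steps, $n=2^{j+2}>\rho$, and the terms $6\theta\chi\rho/n$ sum to at most $12\theta\chi$. For a uniform step, $n=\phi\ge Q$, and (8) is $O(Q^{-\theta})$.

Each short step has probability at most $1/(4L)$. In total,
$$\mathrm E[(\chi'-\chi)^+]\le\frac{\eta\chi}{4L}+O(Q^{-\theta}).$$
If $x$ is tagged, this is $O(Q^{-\theta})$. If $x$ is untagged, Lemma 1 with $j=s(x)$ gives $\chi'\le2Q^{-\theta}$ with probability at least $\eta/(4L)$. This cancels the first term up to $O(Q^{-\theta})$, proving the drift bound.

For the initial point, the same calculation as in (8) bounds the mean of $\chi'$ by $O(Q^{-\theta})$. At each accident, $\chi'$ exceeds the new value of $\chi$ by $1-Q^{-\theta}\ge1/2$. Summing over the iterations and using $Q^\theta\ge L^3$ proves the lemma. ∎

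Before time $\tau$, call an incumbent *high* if it has a tag larger than its level, and *low* otherwise. In particular, untagged incumbents are low. Let $T_{\rm high}$ and $T_{\rm low}$ count the iterations spent at such incumbents, so that $\tau=T_{\rm high}+T_{\rm low}$.

**Lemma 3.** $\mathrm E[T_{\rm high}]=O(LW+\mathrm E[T]/L)$.

*Proof.* Consider a high point whose tag exceeds its level by $k\ge1$. By Lemma 1, it is left after $O(\min\{W2^{k/3},L^2\})$ expected iterations. By Lemma 2, high points reached by accidents contribute $O((1+\mathrm E[T])/L)$.

All other high points are reached by long steps. Suppose that a long $j$-step from $x$ is accepted and reaches level $j-k\ge J$. The offspring is then within $2^{j-k}$ of $z$. At most $3\cdot2^{j-k}/G$ points with tag $j$ are this close, so the event has probability at most $2^{-k}$. It is possible only if $d(x)\le2^{j+2}$ and $j\le s(x)+k$.

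Let $I(x)=\{i\ge J:d(x)\le2^i\le2^{s(x)}\}$. This is a non-empty interval with maximum $s(x)$. Every possible $j$ lies in $I(x)$, at most 2 below it, or at most $k$ above it. By (6), these values of $j$ have total probability $O(2^{k/3})\sum_{i\in I(x)}p(x,i)$.

By (7), the expected number of such arrivals is $O(2^{-2k/3}L)$. Their total cost is $\sum_{k\ge1}O(2^{-k/3}LW)=O(LW)$. ∎

**Lemma 4.** $\mathrm E[T_{\rm low}]=O(LW+\mathrm E[T]/L)$.

*Proof.* For a point with tag $h$ and level $s$, let
$$\psi=\min\{2^{(s-h)^+/4},\,L/W\}.$$
For an untagged point let $\psi=L/W$. Consider an incumbent $x$ before time $\tau$, and write $p=p(x,s(x))$.

If $x$ is low, then $p\psi\ge1/(128W)$. Indeed, if $\psi=L/W$, this follows from $p\ge1/(4L)$. Otherwise $s-h\le4W$, and $p\ge1/(128W)$.

We first bound the expected change of $\psi$ caused by $j$-steps. It can increase only if $x$ is tagged and $\psi<L/W$. A step with $j\ge h$ causes no increase. A long step with $j<h$ multiplies $\psi$ by at most $2^{(h-j)/4}$. No step increases $\psi$ by more than $L/W$. The expected increase is thus at most
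$$\frac{\gamma\psi}W\sum_{k\ge1}2^{-k/12}+\Big(L\cdot\frac\gamma{L^2}+J\cdot\frac{\gamma}{LJ}\Big)\frac LW\le\frac{19\gamma\psi}W .$$

At a high point $\psi=1$, so this is at most $\eta/(200W)$. At a low point with $\psi<L/W$ we have $p\ge1/(128W)$, so it is at most $\eta p\psi/4$. On the other hand, Lemma 1 shows that with probability at least $\eta p$ an $s(x)$-step resets $\psi$ to 1. At every low point, the expected change caused by $j$-steps is therefore at most
$$\frac{\eta p\psi}4-\eta p(\psi-1)\le-\frac\eta{200W}+\eta p .$$

Let $U$ be the number of accepted uniform steps before time $\tau$. Each increases $\psi$ by at most $L/W$. Summing over all iterations before $\tau$ and using (7) gives
$$\frac\eta{200W}\big(\mathrm E[T_{\rm low}]-\mathrm E[T_{\rm high}]\big)\le L+1+\frac LW\big(1+\mathrm E[U]\big). \tag{9}$$

At level $s$, a uniform step is accepted with probability at most $3\cdot2^s/\phi$. By the last claim of Lemma 1, at most $48\alpha$ uniform steps are accepted per level in expectation. We use this for the top $2W$ levels. Below them, the acceptance probability is at most $6/L^2$. Hence $\mathrm E[U]=O(W+\mathrm E[T]/L^2)$, and the claim follows from (9) and Lemma 3. ∎

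*Proof of Theorem 4.* It remains to bound the time after $\tau$. At each level $s<J$, Lemma 1 shows that at most $4L/\eta$ expected iterations are spent at untagged points. This gives $O(LJ)$ in total.

By Lemma 1(1), each maximal sequence of consecutive tagged incumbents lasts at most $LJ/(\eta\gamma)$ iterations in expectation. Apart from the first, each sequence begins with a move from an untagged point to a tagged one. We count these moves in three groups.

- *Long steps.* At level $s<J$, a long $j$-step is accepted with probability at most $2^{s-j}+G2^{-j}$. The expected number of such moves is at most
$$\sum_{s<J}\frac{4L}\eta\cdot\frac1{4L}\sum_{j\ge J}\big(2^{s-j}+G2^{-j}\big)\le\frac2\eta\Big(1+\frac JG\Big)=O(1).$$
- *Accidents up to time $\sigma$.* Their expected number is $O((1+\mathrm E[T])/L^3)$ by Lemma 2.
- *Accidents after time $\sigma$.* All later incumbents lie within $16\alpha Q$ of $z$. This range contains $O(1)$ tagged points. Each is entered at most once, since only strict improvements are accepted.

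Hence $\mathrm E[T-\tau]=O(LW+\mathrm E[T]/L)$. Adding Lemmas 3 and 4 gives
$$\mathrm E[T]=O(LW)+O(\mathrm E[T]/L).$$
As $\mathrm E[T]$ is finite, we conclude that $\mathrm E[T]=O(LW)=O(\log\phi\log\log\phi)$. ∎

## 5 Conclusions

For single-parameter tuning with exact comparisons, changing only the mutation operator of ParamRLS reduces the harmonic bound to $\Theta(\log\phi)$ on unimodal landscapes. For constants $\alpha\ge12$ and $\beta\ge1$, the best static operator takes time $\Theta(\log\phi\log\log\phi)$. For $\log^3\phi\le\alpha\le\sqrt\phi$ and $\beta=1$, no static operator improves on the harmonic bound by more than a factor $O(\log\alpha)$.

Two ranges remain open. For constant $1<\alpha<12$, our results place the optimum between $\Omega(\log\phi)$ and $O(\log\phi\log\log\phi)$. For $\alpha$ growing more slowly than $\log^3\phi$, we have not determined the dependence on $\alpha$. The lower bounds do not cover configurators with additional memory, several offspring per iteration or restarts. The constants in Theorem 4 are large, and we make no claim about the tagged operator on small parameter spaces.
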